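# A Short Proof of Core Stability for an Amended Backward Deferred Acceptance Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Touati, El-Azouzi, Coupechoux, Altman and Kelif introduced the Backward Deferred Acceptance Algorithm (BDAA) for user association in WLANs. Their main algorithmic result states that, under Nash bargaining and with ties broken, BDAA reaches the unique core stable matching in $O(n^5)$ proposals. We show that the stability claim is false for the algorithm printed in their arXiv paper, using an instance with five access points and four users. We then amend two steps locally and give a short, self-contained proof of the whole statement, with the same bound. We assume strictly increasing Nash bargaining shares and a tie-breaking order common to all players. The proof replaces the theory of aligned preferences by one first-order condition, and the induction over the execution by an inspection of the last round. It also shows that the original algorithm is correct whenever its last round breaks no engagement.

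**Index Terms.** Matching games, core stability, Nash bargaining, deferred acceptance, 802.11.

## I. Introduction

In a multi-rate IEEE 802.11 network, the throughput of a mobile user depends both on its Access Point (AP) and on the other users of the cell. User association is thus a many-to-one matching game with complementarities and peer effects. Such games may have no stable matching, and the deferred acceptance algorithm of Gale and Shapley [3] does not apply directly.

Touati et al. [1] study the case in which each cell divides its worth by Nash bargaining. In their decentralized algorithm, BDAA, users propose to APs and APs answer by counter-proposing coalitions. The three propositions of [1, Section V-C] state that BDAA terminates, that it outputs the unique core stable matching, and that it uses $O(n^5)$ proposals, where $n$ is the size of the larger side.

In this paper, we look for an elementary proof of this result. One obstacle is that BDAA, as printed, can fail. An AP may give up on a user because that user is engaged elsewhere, and the engagement may then collapse. Once this is prevented, stability follows in a few lines.

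### A. Related Work

Farrell and Scotchmer [6] showed that a stable partition exists when all players rank coalitions by a common index: choose the best coalition, remove it, and repeat. Banerjee et al. [7] extended this argument and its uniqueness counterpart. Pycia [4] characterized the sharing rules that guarantee stability. He also observed that under Nash bargaining the *fear of ruin* of Aumann and Kurz [5] is a common index. These ideas give the simplest existence proof we know. Our two lemmas come from them and are reproved here for completeness. They say nothing about the output of BDAA.

The only analysis of BDAA we know is that of its authors. The proof in [1, Appendix D] invokes Pycia's richness condition, his lemma excluding preference cycles, and an ordering of the stable coalitions extracted from another of his proofs. It then argues by induction that BDAA forms these coalitions in turn. Appendix B below shows where the induction fails. Our statements concern the arXiv text [1]; we have not examined the pseudo-code of the journal version [2].

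Our amendment borrows from the greedy matching algorithms of Preis [8] and Hoepman [9]. There, an edge is selected only when it is locally heaviest, and matched nodes release their other neighbors. Recently, Iwase et al. [10] gave a different, firm-proposing algorithm for games with a common ranking on the workers' side. They note that complementarities make rejections reversible, allow rejected coalitions to be proposed again, and prove convergence with a potential function. Their iteration bound depends on the number of distinct coalition ranks, which can be exponential.

### B. Contributions

- We give an instance satisfying all the hypotheses of [1] on which the original BDAA outputs a matching that is not even pairwise stable. The literal statement of [1] therefore cannot be proved.
- We amend BDAA so that no engagement is broken within a round. The amendment needs no communication between APs.
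- Under Nash bargaining with strictly increasing shares and common tie-breaking, we prove that the amended algorithm outputs the unique core stable matching in $O(n^5)$ proposals. The proof uses no external result and no restriction on the quotas or the number of APs. It also covers every run of the original algorithm whose last round breaks no engagement.

Section II gives the model and Section III the game. Section IV derives the common ranking. Section V presents the algorithm and the results, and Section VI concludes. All proofs are in Appendix A, and the counterexample is in Appendix B.

## II. System Model

Let $\mathcal W$ be a set of $W\ge1$ users and $\mathcal F$ a set of $F\ge 1$ APs. Each AP $f$ has a quota $q_f$. The coalitions are

$$\mathcal C=\{\{f\}\cup J:\ f\in\mathcal F,\ J\subseteq\mathcal W,\ |J|\le q_f\}\ \cup\ \{\{w\}:\ w\in\mathcal W\}.$$

Any subfamily containing all singletons may be used instead, for example to express coverage constraints. As in [1], the worth $v:\mathcal C\to\mathbb R^+$ is arbitrary. In particular, it may be the output of the control step of [1].

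A member $i$ of $C$ receives the payoff $s_{i,C}=D_{i,C}(v(C))$. We make the following assumption on the sharing rule $D$.

**Assumption (NB).** Each $D_{i,C}:\mathbb R^+\to\mathbb R^+$ is strictly increasing. There are increasing, differentiable, strictly log-concave functions $u_i:\mathbb R^+\to\mathbb R^+$ such that, for every $C$, the vector $(s_{i,C})_{i\in C}$ maximizes $\prod_{i\in C}u_i(s_i)$ subject to $s_i\geq 0$ and $\sum_{i\in C}s_i\le v(C)$.

These conditions are among those imposed in [1]. We do not need the others, such as $F\ge2$ and $2\le q_f\le W-1$.

## III. Matching Game Formulation

A *matching*, or *structure*, is a partition $S$ of the players into coalitions. We write $S(i)$ for the coalition containing $i$. Players prefer higher payoffs.

Ties are broken by one fixed order on $\mathcal C$, common to all players. The rule of [1, Section III] is of this kind: lowest AP index first, then lexicographic order of the users. We complete it by placing singletons first. If no player is ever indifferent, this convention has no effect on preferences. Some consistency is necessary: with two APs, two users and equal payoffs, player-specific tie-breaking can produce two stable matchings.

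**Definition 1.** A coalition $C$ *blocks* $S$ if every $i\in C$ strictly prefers $C$ to $S(i)$. A structure is *core stable* if no coalition blocks it.

Since preferences are strict, this agrees with both cores defined in [1]. Indeed, a domination or weak domination contains a new cell all of whose members gain, and that cell blocks. Conversely, a blocking coalition completed by singletons dominates.

## IV. Common Ranking and Core Stable Structures

The fear of ruin of player $i$ is $\chi_i(s)=u_i(s)/u_i'(s)$ for $s>0$, with $\chi_i(0)=0$.

**Lemma 1** (after [4]). *Under (NB), each $\chi_i$ is strictly increasing, and $\chi_i(s_{i,C})$ takes the same value $\chi_C$ for all $i\in C$.*

*Proof.* See Appendix A.

Order the coalitions by decreasing $\chi_C$, breaking ties by the fixed order. Write $C\succ C'$ when $C$ comes first, and say that $C$ is *higher*. By Lemma 1, every player's preference is the restriction of $\succ$ to the coalitions containing that player. Hence

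$$S\text{ is core stable}\iff\text{every }C\in\mathcal C\text{ has a member }i\text{ with }S(i)\succeq C.\tag{1}$$

**Lemma 2** (after [6], [7]). *There is at most one core stable structure.*

*Proof.* See Appendix A.

From now on, we discard every coalition that some member ranks below being alone. Such a coalition belongs to no stable structure, and it cannot block a structure made of the remaining coalitions. The stable structures are therefore unchanged. When singletons and cells with an uncovered user have worth zero and all other cells have positive worth, this is exactly the coverage restriction of [1].

## V. Access Point Association

### A. Stable Matching Mechanism

An AP $f$ is *acceptable* to a user $w$ if some coalition contains both. Let $A(w,f)$ be the highest such coalition. Each AP keeps the list $L(f)$ of all users that have proposed to it, and a dynamic list $L^*(f)$.

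Algorithm 1 keeps the step labels of [1]. Without the two bold clauses it is the *original* BDAA. With them it is the *amended* BDAA.

> **Algorithm 1: Backward Deferred Acceptance**
>
> *Step 1.* All players are unengaged and all lists are empty. Each user $w$ learns the value of $A(w,f)$ for every acceptable $f$.
>
> *Step 2.a.* Each unengaged user $w$ proposes to the AP with the highest $A(w,f)$ among the acceptable APs it has not yet tried, if there is one.
>
> *Step 2.b.* Each AP $f$ adds its new proposers to $L(f)$ and sets $L^*(f)\leftarrow L(f)$.
>
> *Step 2.c.* Each AP $f$ counter-proposes the highest coalition $K_f$ with $f\in K_f\subseteq\{f\}\cup L^*(f)$. The users of $K_f$ hear it. **So do all the other users of $L^*(f)$.**
>
> *Step 2.d.* A user $w\in K_f$ accepts $K_f$ if it is the highest counter-proposal that $w$ hears and $K_f\succ A(w,g)$ for every acceptable AP $g$ that $w$ has not yet tried. Otherwise $w$ rejects it.
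>
> *Step 2.e.* The counter-proposals accepted by all their users are now the *engaged* coalitions. All other players are unengaged.
>
> *Step 2.f.* Each unengaged AP $f$ deletes from $L^*(f)$ the users of $K_f$ that are engaged elsewhere. **Each engaged AP $f$ deletes from $L^*(f)$ the users outside $K_f$.**
>
> *Step 2.g.* If some dynamic list has shrunk, go to Step 2.c.
>
> *Step 2.h.* If some unengaged user can still propose, go to Step 2.a.
>
> *Step 2.i.* Output the engaged coalitions, leaving all other players alone.

Step 2.e combines the pseudo-code of [1] with its commentary, according to which a single rejection leaves the AP unengaged. Step 2.a of [1] also cancels the engagement of an AP that receives a new proposal. We omit this because Step 2.e recomputes all engagements. A counter-proposal $K_f=\{f\}$ is accepted vacuously.

Under the amendment, a user waits as long as an AP that still lists it is attempting something higher. In return, an AP that succeeds releases the users it does not need. To allow the comparison, an AP attaches $\chi_{K_f}$ and the tie-breaking key to its counter-proposal. Under equal sharing, $\chi_{K_f}$ is just the payoff per member.

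### B. Convergence and Stability

A *pass* is one execution of Steps 2.c–2.f. A *round* consists of Steps 2.a–2.b and the passes that follow. A round *breaks an engagement* if a coalition engaged at one of its passes is not engaged at a later one.

**Proposition 3.** *Both versions of BDAA stop after at most $FW$ proposals and $F^2W(FW+1)$ counter-proposals. The total is $O(n^5)$, where $n=\max(F,W)$.*

*Proof.* See Appendix A.

As in [1], this counts proposals, not the local work of finding a best coalition.

**Theorem 4.** *Assume (NB) and common tie-breaking. For every worth function and all quotas, the game has exactly one core stable structure. Moreover:*

1. *the amended BDAA always outputs it;*
2. *the original BDAA outputs it whenever its last round breaks no engagement.*

*Proof.* See Appendix A.

The condition in part 2 cannot be dropped.

**Proposition 5.** *There is a game with $F=5$, $W=4$, all quotas equal to $2$, equal sharing and no indifference, in which the output of the original BDAA is blocked by a pair.*

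*Proof.* See Appendix B.

## VI. Conclusion

Nash bargaining gives all players one ranking of the coalitions. Under that ranking, BDAA is correct as soon as engagements survive until the end of the round in which they are made. The original algorithm does not ensure this. Two local additions do, and they give the stability, uniqueness and complexity claims of [1] by an elementary argument.

## Appendix A: Proofs

### A. Proof of Lemma 1

On $(0,\infty)$, the derivative $(\log u_i)'$ is nonnegative and strictly decreasing, hence positive. Its reciprocal $\chi_i$ is therefore positive and strictly increasing there, and $\chi_i(0)=0$.

If $v(C)=0$, all payoffs in $C$ are zero and $\chi_C=0$. If $v(C)>0$, all payoffs are positive, because $D_{i,C}(v(C))>D_{i,C}(0)\ge0$. A small transfer between two members $i,j$ is then feasible in both directions. Optimality gives $(\log u_i)'(s_{i,C})=(\log u_j)'(s_{j,C})$, that is, $\chi_i(s_{i,C})=\chi_j(s_{j,C})$. ∎

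### B. Proof of Lemma 2

Suppose that $S\ne S'$ are both core stable. Let $C$ be the highest coalition belonging to exactly one of them, say to $S$. By (1), some $i\in C$ has $S'(i)\succ C$. By the choice of $C$, the coalition $S'(i)$ also belongs to $S$. Then $i$ lies in two coalitions of $S$, a contradiction. ∎

### C. Proof of Proposition 3

No user proposes twice to the same AP, so there are at most $FW$ proposals and at most $FW$ rounds. In a round, the dynamic lists start with at most $FW$ entries in total, and every pass but the last deletes at least one. A round thus has at most $FW+1$ passes, each with $F$ counter-proposals. ∎

### D. Proof of Theorem 4

*Claim 1. The amended BDAA breaks no engagement in any round.*

If $K_f$ is engaged, Step 2.f keeps its users in $L^*(f)$, so $f$ repeats it at the next pass. Dynamic lists only shrink during a round. Hence no counter-proposal rises and no user hears a new AP. The untried APs do not change either. So every user of $K_f$ accepts it again.

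Now consider a run of either version whose last round breaks no engagement, and let $S$ be its output. Every coalition engaged during that round belongs to $S$.

*Claim 2. At the final pass, every counter-proposal is engaged.*

Otherwise, let $K_f$ be the highest one that is not, and let $w$ be a user who rejects it. The final pass deletes nobody, so $w$ is unengaged by Step 2.f. By Step 2.h, $w$ has tried all its acceptable APs. It therefore rejected $K_f$ because it heard some $K_g\succ K_f$, and $K_g$ is engaged by the choice of $K_f$.

But $w\in K_g$. In the original version, $w$ hears only counter-proposals that contain it. In the amended version, $w\in L^*(g)$ and the engaged AP $g$ did not delete it. So $w$ is engaged, a contradiction.

*Claim 3. The structure $S$ satisfies (1).*

For $C=\{w\}$ this holds because coalitions worse than being alone were discarded. So let $C$ contain an AP $f$.

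Suppose that some user $w\in C$ never proposed to $f$. Then $w$ is engaged at the end by Step 2.h, and Step 2.d gives $S(w)\succ A(w,f)\succeq C$.

Otherwise, all users of $C$ are in $L^*(f)$ at the first pass of the last round. Consider the latest pass that begins with all of them in $L^*(f)$. At this pass, $K_f\succeq C$.

- If $K_f$ is engaged, then $S(f)=K_f\succeq C$.
- If not, the pass is not the final one, by Claim 2. So $f$ deletes some user $w\in C$ during it. By Step 2.f, $w$ belongs to $K_f$ and is engaged elsewhere, in the highest counter-proposal it hears. Hence $S(w)\succ K_f\succeq C$.

Thus $S$ is core stable. By Claim 1 and Proposition 3, the amended algorithm always produces such a run, so a core stable structure exists. It is unique by Lemma 2, and both parts follow. ∎

## Appendix B: Example

We prove Proposition 5. Take APs $f_1,\dots,f_5$ with quota $2$ and users $w_1,\dots,w_4$, each covered by every AP. Let $u_i(s)=s$, so that sharing is equal. Each coalition $C_k$ below has worth $k|C_k|$, and so pays $k$ to each member:

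$$\begin{aligned}
C_8&=\{f_1,w_1\}, & C_7&=\{f_3,w_1,w_2\}, & C_6&=\{f_2,w_2\}, & C_5&=\{f_3,w_2\},\\
C_4&=\{f_3,w_3\}, & C_3&=\{f_4,w_3,w_4\}, & C_2&=\{f_5,w_4\}, & C_1&=\{f_4,w_4\}.
\end{aligned}$$

Singletons pay $0$, and all other coalitions pay distinct amounts in $(0,1)$. No player is ever indifferent, and all the hypotheses of [1] hold.

The best achievable payoffs announced in Step 1 are as follows. All the others are below $1$.

| User | First choice | Second choice |
|---|---|---|
| $w_1$ | $f_1$ (8) | $f_3$ (7) |
| $w_2$ | $f_3$ (7) | $f_2$ (6) |
| $w_3$ | $f_3$ (4) | $f_4$ (3) |
| $w_4$ | $f_4$ (3) | $f_5$ (2) |

We run the original BDAA, omitting singleton counter-proposals.

*Round 1.* Each user proposes to its first choice. The counter-proposals are $C_8$, $C_5$ and $C_1$. User $w_1$ accepts $C_8$. User $w_2$ rejects $C_5$ because $f_2$ announces $6$, and $w_4$ rejects $C_1$ because $f_5$ announces $2$. Neither rejecter is engaged, so nobody is deleted and the round ends.

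*Round 2.* Users $w_2,w_3,w_4$ propose to their second choices. The lists of $f_1,\dots,f_5$ are now
$$\{w_1\},\quad\{w_2\},\quad\{w_2,w_3\},\quad\{w_3,w_4\},\quad\{w_4\}.$$
The passes are as follows.

| Pass | Counter-proposals | Engaged | Deletions |
|---|---|---|---|
| 1 | $C_8,C_6,C_5,C_3,C_2$ | $C_8,C_6,C_3$ | $f_3$ deletes $w_2$; $f_5$ deletes $w_4$ |
| 2 | $C_8,C_6,C_4,C_3$ | $C_8,C_6,C_4$ | $f_4$ deletes $w_3$ |
| 3 | $C_8,C_6,C_4,C_1$ | $C_8,C_6,C_4,C_1$ | none |

All users are now engaged, so the algorithm stops with $\{C_8,C_6,C_4,C_1,\{f_5\}\}$. The pair $C_2=\{f_5,w_4\}$ blocks this structure: it pays $2$, whereas $f_5$ receives $0$ and $w_4$ receives $1$. ∎

The run does not depend on whether engaged APs repeat their counter-proposals or silently hold them. No engaged AP here receives a new proposal, and each one repeats exactly its current coalition.

The induction in [1] takes for granted that the users of the next stable coalition remain on the dynamic list of its AP. Here $w_4$ is deleted from $L^*(f_5)$ because of $C_3$, which collapses one pass later. In the amended algorithm, $w_3$ hears $C_5$ at the first pass of Round 2 and rejects $C_3$. User $w_4$ then stays on the list of $f_5$, and the output is the stable structure $\{C_8,C_6,C_4,C_2,\{f_4\}\}$.
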